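# Adaptive Tangent Features Are Optimal Interpolators

Claude

*Autonomous unpublished manuscript*

**Abstract.** LeJeune and Alemohammad model feature learning by letting the tangent features of each weight matrix be linearly transformed during training. They suggested that the resulting interpolant learns low rank structure while absorbing noise like a kernel method, and asked whether it is optimal. We prove that it is, for Gaussian tangent features. Take $N$ samples, $P\gtrsim N$ parameters, layers of width $d$, noise variance $\sigma^2$, and a target of total rank $r\lesssim N/d$. At a suitable output scale, every global solution has excess risk $O(\sigma^2(rd/N+N/P))$, with no logarithms or condition numbers. With two-sided adaptation and a target well above the noise, it attains the exact minimax constant among all interpolating methods. We also show that unregularized gradient flow on the one-sided model, run to zero training error, attains the optimal rate up to logarithms.

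## 1 Introduction

Large neural networks do two things that are hard to reconcile. They extract low dimensional structure from modest amounts of data, and they fit noisy labels exactly with little harm. Kernel methods, including the neural tangent kernel (NTK) [2], can spread noise harmlessly over many weak directions [3], but cannot concentrate on a few directions that are unknown in advance. Sparse methods do concentrate, and for that reason pay heavily when forced to interpolate [7].

LeJeune and Alemohammad [1] proposed a model that might do both. Each layer's tangent features are multiplied on the left and right by learned matrices, which are penalized for leaving the identity. This is equivalent to a singular value penalty that is quadratic near zero and subquadratic in the tails. They pictured the solution as a low rank fit of the signal plus an NTK fit of the residual. They did not analyze its risk, and left open how it compares with $\ell_p$ penalties and with low rank adaptation (LoRA) [20]. We take up two questions:

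*Can adaptive features learn the signal and interpolate the noise, each at the smallest possible cost? And does gradient training find such a solution?*

We contribute the following.

- We prove an optimal oracle inequality for every global solution of the adaptive problem, convex or not (Theorem 1). For two-sided adaptation we find the exact asymptotic risk (Theorem 2).
- We prove the same inequality, up to logarithms, for the limit of gradient flow on the one-sided model (Theorem 3). No penalty, rank constraint or early stopping is used.
- We show that no interpolating method improves on the constant in Theorem 2, and give lower bounds for rank-constrained and Schatten-$p$ interpolants (Proposition 4).

Our tangent features are isotropic Gaussians, as in the $\ell_p$ theory that prompted the question. This idealizes the features of a real network.

**Related work.** Muthukumar et al. [4] identified the ideal interpolant that serves as our benchmark. They approached it in two explicit stages, estimating first and then interpolating the residual. Donhauser et al. [5] obtained nearly minimax $\ell_p$ interpolation for 1-sparse vectors in certain scalings; see also [6]. Closest to Theorem 3 is the work of Zhou and Ge [8]. They designed a coordinatewise parameterization for which gradient descent interpolates benignly with an $s$-sparse target and roughly $s^4$ Gaussian samples. Our oracle inequality has the form of that of Candès and Plan [9], and the arguments for Theorems 1 and 2 build on the theory of concave regularization [10, 11]. Those estimators do not interpolate.

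The one-sided model is an overparameterized matrix factorization. The recovery guarantees in [12, 13] are noiseless, hold at finite times, and require $r^2d$ samples times a power of the condition number. Noise is handled in [14] by early stopping, and in [15] by taking more samples than parameters. Stöger and Zhu [16] reach linear dependence on $r$ using the true rank and a spectral initialization. We borrow their device of removing one rank one direction from the design. Our first Lyapunov function is modeled on the Bregman analysis of mirror descent in [17], although the usual equivalence with mirror descent fails for noncommuting features [18]. The coexistence of lazy and active singular values in linear networks is described in [19].

Proofs are given in Appendix A.

## 2 A statistical framework for adaptive features

**Notation.** We store matrices $B_\ell\in\mathbb R^{P_\ell\times Q_\ell}$, $\ell\le L$, as the blocks of one block diagonal matrix. The space $\mathbb M$ of such matrices has dimension $P=\sum_\ell P_\ell Q_\ell$. We put $d=\max_\ell(P_\ell+Q_\ell)+\log L$ and $\mu=P/N$. Singular value decompositions are taken blockwise, and $s_j(B)$ is the $j$-th largest singular value over all blocks. For odd $f$, the matrix $f(B)$ applies $f$ to the singular values. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Constants $C,c>0$ may change between lines and depend at most on the penalty.

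### 2.1 Gaussian tangent features and the ideal interpolant

**Model 1.** *The tangent features $X_1,\dots,X_N$ are independent standard Gaussian elements of $\mathbb M$. With $\mathcal AB=N^{-1/2}(\langle X_i,B\rangle)_{i\le N}$, the normalized labels are $y=\mathcal AB^*+\xi$. Here $B^*\in\mathbb M$ is fixed, and $\xi\sim\mathcal N(0,\sigma^2I/N)$ is independent of $\mathcal A$.*

The excess risk of $B$ is $\|B-B^*\|_F^2$. The best interpolant, which can only be chosen with knowledge of $B^*$, is $B^{\rm id}=B^*+\mathcal A^+\xi$. Every interpolant $B$ satisfies
$$\|B-B^*\|_F^2=\|\mathcal A^+\xi\|_F^2+\|B-B^{\rm id}\|_F^2. \tag{1}$$
The first term, of order $\sigma^2N/P$, is the unavoidable cost of interpolation. We will bound the second.

The target need not have low rank. Fix a resolution $\varepsilon>0$ with $\varepsilon\ge\sigma\sqrt{d/N}$, and an integer **effective rank**
$$r\ge\max\Big\{1,\ \sum_j\min\{1,\,s_j(B^*)^2/\varepsilon^2\}\Big\}.$$

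### 2.2 Two ways to adapt the features

We give the model an output scale $\alpha>0$, as in [21], and write
$$b=\alpha\mu,\qquad \eta=\varepsilon/b.$$

**Joint optimization.** The model of [1] uses $B_\ell=\alpha M^{(1)}_\ell W_\ell M_\ell^{(2)}$. It penalizes $\|W_\ell\|_F^2$, together with functions $\omega_1,\omega_2$ of the singular values of the two transformations. By [1, Theorem 2], this reduces to
$$\widehat B\in\arg\min_{B\in\mathbb M}\ \sum_j\psi\big(s_j(B)/\alpha\big)\quad\text{s.t.}\quad\mathcal AB=y, \tag{2}$$
where
$$2\psi(v)=\min_{z_1,z_2\ge1}\ \omega_1(z_1)+\omega_2(z_2)+v^2/(z_1z_2)^2.$$

We call the even function $\psi$ **admissible** if:

1. $\psi(\sqrt{\cdot})$ is nondecreasing and concave;
2. $\psi$ is $C^4$ near $0$, with $\psi(0)=0$ and $\psi''(0)=1$;
3. $\psi(v')/v'\le C\psi(v)/v$ for $1\le v\le v'$.

The main examples of [1] qualify. Take $\omega_i(z)=|z-1|^{p_i}$ with $p_i\in\{1,2\}$, or freeze one side and read $1/p_2=0$. Property 1 holds because $\psi$ is a minimum of increasing affine functions of $v^2$. For small $v$, each optimal $z_i$ equals $1$ or is smooth in $v^2$, which gives property 2. Finally, $\psi(v)\asymp v^\beta$ on $[1,\infty)$ with $1/\beta=1/2+1/p_1+1/p_2\ge1$. In particular, quadratic penalties on both sides give $\beta=2/3$.

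**Gradient training.** Alternatively, adapt one side only, so that $B=\alpha MW$ with $M$ square and block diagonal. Gradient flow on $\|y-\mathcal AB\|^2/(2\alpha)$, started from the unadapted model, is
$$\dot M=RW^\top,\qquad \dot W=M^\top R,\qquad R=\mathcal A^*(y-\mathcal AB),\qquad M_0=I,\quad W_0=0. \tag{3}$$

## 3 Optimal interpolation

### 3.1 Solutions of the adaptive problem

Let $v_\mu$ solve $\psi(v)/v^2=1/\mu$. We write the scale as $\alpha=\lambda/v_\mu$, because $\lambda$ then acts as a threshold on singular values.

**Theorem 1.** *Let $\psi$ be admissible, $Crd\le N\le P/C$, and $\lambda\ge C\varepsilon$. With probability at least $1-Ce^{-d}$, every solution of (2) satisfies*
$$\|\widehat B-B^{\rm id}\|_F\le C\big(\lambda\sqrt r+\eta^2\sigma\sqrt{N/P}\big),$$
*where $\eta=O(\varepsilon/\lambda)$.*

*Proof sketch.* We first interpolate the noise alone, and show that this keeps every singular value in the nearly quadratic part of $\psi$. We then expand the objective around that solution. The large cost of fitting the noise cancels, leaving a penalized regression problem for the large singular values.

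Take $\varepsilon=\sigma\sqrt{d/N}$ and $\lambda=C\varepsilon$, a choice that does not depend on the target. Then (1) gives
$$\|\widehat B-B^*\|_F^2\le C\Big(\frac{\sigma^2d}{N}+\sum_j\min\Big\{s_j(B^*)^2,\frac{\sigma^2d}N\Big\}+\frac{\sigma^2N}P\Big).$$
By comparison, the NTK solution $\mathcal A^+y$ has expected risk at least $(1-N/P)\|B^*\|_F^2$.

Two-sided adaptation makes the penalty sublinear. This removes the bias on strong singular values and lets us compute the risk exactly. Let $B^*$ have block ranks $r_\ell$. Let $\mathcal P$ project onto the tangent space at $B^*$ of the matrices with those ranks. This space has dimension $m=\sum_\ell r_\ell(P_\ell+Q_\ell-r_\ell)$.

**Theorem 2.** *Let $\psi$ be admissible with $\psi(v)\asymp v^\beta$ on $[1,\infty)$, where $0<\beta<1$. Consider a sequence of problems with $\sigma>0$, $d\to\infty$, $\operatorname{rank}B^*=r$, and $rd\ll N\ll P$. Put $\varepsilon=\sigma\sqrt{d/N}$ and $s_*=s_r(B^*)$, and suppose*
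$$\varepsilon\ll\lambda\ll s_*/\sqrt r,\qquad \lambda(\lambda/s_*)^{1-\beta}\ll\varepsilon.$$
*Then, in probability, every solution of (2) satisfies*
$$\|\widehat B-B^*-\mathcal P\mathcal A^*\xi-\mathcal A^+\xi\|_F=o\big(\varepsilon\sqrt r+\sigma\sqrt{N/P}\big).$$
*If $m\asymp rd$, as is automatic for one layer, then*
$$\|\widehat B-B^*\|_F^2=(1+o(1))\,\sigma^2\Big(\frac mN+\frac NP\Big).$$

A suitable $\lambda$ exists whenever $s_*\gg\varepsilon\sqrt r$. The two terms of the risk are the costs paid by two different oracles. One knows the tangent space and runs least squares on it. The other knows $B^*$ and only has to interpolate.

### 3.2 Gradient flow

Problem (2) can be nonconvex, and it uses an explicit penalty. The next result shows that training alone produces the same division between signal and noise.

**Theorem 3.** *Let $\Lambda=\log\big(P(1+\|B^*\|_F/b)\big)$. Suppose $C\Lambda^6rd\le N\le P/C$ and $b\ge C\varepsilon$. With probability at least $1-Ce^{-d}$, the product $B_t$ in (3) converges to an interpolant $B_\infty$ with*
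$$\|B_\infty-B^{\rm id}\|_F\le C\big(\Lambda^3b\sqrt r+\eta^2\sigma\sqrt{N/P}\big).$$
*At all times, all but $C\Lambda^6r$ singular values of $M_t$ lie in $[1,2/\sqrt3]$.*

*Proof sketch.* In hyperbolic coordinates, (3) is a mirror flow preconditioned by an operator with spectrum in $[1,C\Lambda]$. A Bregman divergence then shows that the signal is learned before time $1/b$. The noise is fitted on the time scale $1/b$. A second Lyapunov function shows that this does not undo the fit of the signal.

With $\varepsilon=\sigma\sqrt{d/N}$ and $b=C\varepsilon$, the risk is $O(\sigma^2(\Lambda^6rd/N+N/P))$. If $\Lambda^6rd/N\ll N/P$, we may let $\eta\to0$ slowly. Gradient flow then has $1+o(1)$ times the risk of $B^{\rm id}$ itself.

### 3.3 Limits of other interpolants

**Proposition 4.**

*(a) Let $\sigma>0$, $d\to\infty$, $m\to\infty$, $rd\ll N\ll P$, and fix $\tau>0$. For every interpolating estimator there are targets with block ranks $r_\ell$ and arbitrarily large $s_*$ on which its risk is at least $(1-\tau)\sigma^2(m/N+N/P)$, with probability tending to one.*

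*If $Crd\le N\le P/C$, the following hold with probability at least $1-Ce^{-d}$.*

*(b) If $\operatorname{rank}B^*\le r$, every interpolant of rank at most $k$ has risk at least $c\sigma^2N/((k+r)d)$.*

*(c) If $L=1$, $\operatorname{rank}B^*=1$ and $1<p\le2$, the minimum Schatten-$p$ norm interpolant has risk at least*
$$\tfrac14\min\big\{1,\ d\,(\mu/(18d))^{1/(p-1)}\big\}\,\|B^*\|_F^2.$$

Part (a) shows that the constant in Theorem 2 is optimal. Part (b) is a matrix analogue of the bound in [7].

## 4 Discussion

**Low rank plus kernel.** Theorem 2 makes the decomposition pictured in [1] precise. To first order, the solution is an efficient low rank estimate plus the NTK interpolant of the pure noise.

**Comparison with $\ell_p$ penalties.** The bound of Theorem 1 does not grow with the size of a low rank target. By Proposition 4(c), every Schatten-$p$ penalty with $1<p\le 2$ has unbounded risk over rank one targets. This does not exclude good behavior when $p$ is tuned to the signal strength.

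**Hard and soft rank constraints.** Consider one square layer with $N\gtrsim\sqrt r\,d^{3/2}$. A LoRA model of rank $k\ge r$ that interpolates has at least $c\,d/k$ times the risk of the adaptive solution, however it is trained. The small singular values that LoRA discards are what absorb the noise. This comparison does not cover LoRA models that stop short of interpolation.

**Open problems.** We have not analyzed gradient flow on the two-sided model, or discrete step sizes. The power of $\Lambda$ in Theorem 3 is probably not sharp. Real tangent features are anisotropic and have rank one within each fully connected layer, so they would need substitutes for Lemmas 5 and 7.

## A Theoretical technical details

Write $B^*=B^\circ+B^{\rm tail}$, where $B^\circ$ keeps the singular values above $\varepsilon$. Then
$$\operatorname{rank}B^\circ\le r,\qquad \|B^{\rm tail}\|\le\varepsilon,\qquad \|B^{\rm tail}\|_F\le\varepsilon\sqrt r.$$
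We treat $\bar y=\xi+\mathcal AB^{\rm tail}$ as the noise. Throughout, $\chi$ is a fixed smooth even function with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-\frac34,\frac34]$. We use the Weyl, Mirsky and Eckart–Young inequalities freely [23].

### A.1 Design bounds

Let $\|Y\|_{(k)}=(\sum_{j\le k}s_j(Y)^2)^{1/2}$. This is the largest inner product of $Y$ with a matrix of rank at most $k$ and unit Frobenius norm. Cutting the singular values into consecutive groups of $k$ gives $Y=Y_0+Y_1+\cdots$ with $\sum_{i\ge1}\|Y_i\|_F\le\|Y\|_*/\sqrt k$. Hence
$$|\langle Y',Y\rangle|\le\|Y'\|_{(k)}\big(\|Y\|_F+\|Y\|_*/\sqrt k\big). \tag{4}$$

**Lemma 5.** *Let $Crd\le N\le P/C$. With probability at least $1-Ce^{-d}$, the following hold for all integers $1\le k\le cN/d$, with $\delta_k=C\sqrt{kd/N}\le\frac12$.*

*(a) $\|\mathcal A\mathcal A^*/\mu-I\|\le C/\sqrt\mu$, and the singular values of $\mathcal A$ lie in $[\frac34\sqrt\mu,\frac54\sqrt\mu]$.*

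*(b) If $\operatorname{rank}Y\le k$, then both $\big|\|\mathcal AY\|-\|Y\|_F\big|$ and $\|\mathcal A^*\mathcal AY-Y\|_{(k)}$ are at most $\delta_k\|Y\|_F$. Also $\|\mathcal A^*v\|_{(k)}\le2\|v\|$ for all $v$.*

*(c) For all $Y$, $\big|\|\mathcal AY\|-\|Y\|_F\big|\le\delta_k\|Y\|_F+3\|Y\|_*/\sqrt k$.*

*(d) $\sigma/2\le\|\xi\|\le2\sigma$, $\ \|\mathcal A^*\xi\|\le C\sigma\sqrt{d/N}$, and $\|\bar y\|\le2\sigma+2\varepsilon\sqrt r\le4\varepsilon\sqrt{N/d}$.*

*Proof.* Part (a) is the standard bound on Gaussian singular values [22, Theorem 4.6.1]. The matrix deviation inequality [22, Section 9.1] says that for a symmetric set $\mathcal K$ of unit vectors, with probability at least $1-2e^{-u^2}$,
$$\sup_{Y\in\mathcal K}\big|\|\mathcal AY\|-1\big|\le CN^{-1/2}\Big(\mathbb E\sup_{Y\in\mathcal K}\langle X_1,Y\rangle+u\Big).$$
For matrices of rank at most $2k$, the expectation is at most $\sqrt{2k}\,\mathbb E\|X_1\|\le C\sqrt{kd}$. Take $u=\sqrt{kd}$ and a union bound over $k$. Polarization and duality then give (b), and the grouping above gives (c).

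Part (d) follows from $\chi^2$ concentration and the fact that, given $\xi$, the matrix $\mathcal A^*\xi$ has the law of $\|\xi\|X_1/\sqrt N$. ∎

We work on this event from now on. Elements of $\mathbb M$ have at least $P/d$ blockwise singular values, so every index $k\le cN/d$ is available.

### A.2 Matrix functions

Call $f:\mathbb R\to\mathbb R$ **regular** if it is odd and $C^3$, and $f''$ has compact support. For odd $C^1$ functions $f,\kappa$, define the linear map
$$\mathcal S^Z_{f,\kappa}Y=\mathrm Df(Z)\big[Y-\kappa(Z)Y^\top\kappa(Z)\big].$$
Let $Y^\sharp=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, so that $f(Y)^\sharp=f(Y^\sharp)$.

**Lemma 6.** *(a) In an eigenbasis of $Z^\sharp$ with eigenvalues $z_j$, the map $\mathcal S^Z_{f,\kappa}$ multiplies entry $(j,l)$ of $Y^\sharp$ by*
$$\frac{f(z_j)-f(z_l)}{z_j-z_l}\,\big(1-\kappa(z_j)\kappa(z_l)\big),$$
*where the quotient is $f'(z_j)$ if $z_j=z_l$. It is therefore self-adjoint, with spectrum between the extreme multipliers.*

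*(b) Let $f,\kappa$ be regular and $\|\kappa(Z)\|,\|\kappa(Z')\|\le1$. Then $\mathcal S^Z_{f,\kappa}$ is bounded by $C$ in the operator, Frobenius and nuclear norms. Moreover, $\|f(Z)-f(Z')\|_F\le C\|Z-Z'\|_F$ and*
$$\|(\mathcal S^Z_{f,\kappa}-\mathcal S^{Z'}_{f,\kappa})Y\|_F\le C\|Z-Z'\|_F\,\|Y\|.$$
*Here $C$ depends only on $f$ and $\kappa$.*

*Proof.* Part (a) is the Daleckii–Krein formula [23, Theorem V.3.3] applied to $Z^\sharp$.

For (b), $f'$ is a constant $a$ plus a compactly supported $C^2$ function. Thus $f'(x)=a+\int e^{itx}\varphi(t)\,dt$, and $\int(1+|t|)|\varphi|<\infty$ by Plancherel and Cauchy–Schwarz. For symmetric $S$,
$$\mathrm Df(S)Y=aY+\int\!\!\int_0^1e^{iutS}\,Y\,e^{i(1-u)tS}\,du\,\varphi(t)\,dt.$$
This bounds $\mathrm Df$ in all three norms, so $f$ is Lipschitz, and likewise $\kappa$. The last claim follows from this formula, the bound $\|e^{itS}-e^{itS'}\|_F\le|t|\|S-S'\|_F$, and the Lipschitz property of $\kappa$. ∎

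### A.3 Fitting the noise alone

Fix regular $g_0,\kappa$ with $g_0'(0)=1$, $g_0'\ge\frac12$ and $|\kappa|\le\frac34$. Constants in this subsection may depend on them. Starting from $\bar Z_0=0$, consider
$$\dot{\bar Z}=\bar R-\kappa(\bar Z)\bar R^\top\kappa(\bar Z),\qquad \bar B=\alpha g_0(\bar Z),\qquad \bar\rho=\bar y-\mathcal A\bar B,\qquad \bar R=\mathcal A^*\bar\rho. \tag{5}$$
The vector field grows at most linearly, so the solution is global. Put $\gamma=1/80$ and $w=b\int_0^\infty\bar\rho_t\,dt$.

**Lemma 7.** *Let $Crd\le N\le P/C$ and $\eta\le c$. With probability at least $1-Ce^{-d}$, $\bar B_t$ converges to an interpolant of $\bar y$, and the following hold.*

*(a) We have*
$$\sup_te^{\gamma bt}\|\bar R_t\|+\int_0^\infty e^{\gamma bt}\big(\|\dot{\bar R}_t\|+b\|\bar R_t\|\big)\,dt\le C\varepsilon.$$
*In particular, $\|\bar Z_t\|\le C\eta$ and $\|\mathcal A^*w\|\le C\varepsilon$.*

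*(b) $\|w\|\le C\|\bar y\|$ and $\|\bar B_\infty-\mathcal A^+\bar y\|_F\le C\eta^2\|\bar y\|/\sqrt\mu$.*

*(c) If $B^{\rm tail}=0$, then $\|\mathcal A^*(w-\xi)\|\le C\varepsilon(\eta^2+\mu^{-1/2})$.*

*Proof.* Write $\mathcal G_Z=\mathcal S^Z_{g_0,\kappa}$. By Lemma 6 its spectrum lies in $[\frac15,C]$, and
$$\dot{\bar\rho}=-\alpha\mathcal A\mathcal G_{\bar Z}\mathcal A^*\bar\rho.$$
So $\|\bar\rho_t\|\le\|\bar y\|e^{-4\gamma bt}$. This gives convergence and the bound on $\|w\|$.

*Removing one direction.* Using $\frac14$-nets of the unit spheres in each block, choose a set $\mathcal N$ of at most $9^d$ unit rank one matrices such that $\|Y\|\le2\max_{E\in\mathcal N}|\langle E,Y\rangle|$ for all $Y\in\mathbb M$. For $E\in\mathcal N$, let $a=\mathcal AE$ and $\mathcal A'=\mathcal A-a\langle E,\cdot\rangle$. Let $(Z',\rho',R')$ solve (5) with design $\mathcal A'$ and labels $\xi+\mathcal A'B^{\rm tail}$. This trajectory is independent of the Gaussian vector $a$, which has covariance $I/N$.

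On the event of Lemma 5 we have $\|a\|\le2$, so the singular values of $\mathcal A'$ lie in $[\frac12\sqrt\mu,2\sqrt\mu]$. Hence $\alpha\mathcal A'\mathcal G_{Z'}\mathcal A'^*$ has spectrum in $[4\gamma b,Cb]$, and
$$\|\dot\rho'_t\|\le Cb\varepsilon\sqrt{N/d}\;e^{-4\gamma bt}.$$
By independence, $\langle a,\dot\rho_t'\rangle/\|\dot\rho_t'\|$ has $L^d$ norm at most $\sqrt{d/N}$, reading $0/0$ as $0$. Taking a maximum over $\mathcal N$ costs a factor of $9$. Minkowski's integral inequality and Markov's inequality now show that, outside a further event of probability $e^{-d}$,
$$\int_0^\infty e^{2\gamma bt}\max_{E\in\mathcal N}|\langle a,\dot\rho_t'\rangle|\,dt\le C\varepsilon. \tag{6}$$
Since $\rho'_t\to0$, it follows that $|\langle a,\rho'_t\rangle|\le C\varepsilon e^{-2\gamma bt}$.

*Stability.* Put $h=\bar\rho-\rho'$. Then $\|h_0\|\le2\|B^{\rm tail}\|\le2\varepsilon$ and
$$\bar R-R'=\mathcal A'^*h+E\langle E,\bar R\rangle.$$
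Subtracting the two flows gives $\dot h=-\alpha\mathcal A'\mathcal G_{Z'}\mathcal A'^*h-\zeta$, where
$$\zeta=\alpha\big[a\langle E,\mathcal G_{\bar Z}\bar R\rangle+\mathcal A'(\mathcal G_{\bar Z}-\mathcal G_{Z'})\bar R+\langle E,\bar R\rangle\,\mathcal A'\mathcal G_{Z'}E\big].$$
By Lemma 6,
$$\|\zeta\|\le\frac{Cb}{\sqrt\mu}\|\bar R\|\big(1+\|\bar Z-Z'\|_F\big),$$
$$\|\dot{\bar Z}-\dot Z'\|_F\le C\sqrt\mu\|h\|+C\|\bar R\|\big(1+\|\bar Z-Z'\|_F\big).$$
Let $x_R,x_h,x_Z$ be the suprema over $[0,T]$ of $e^{2\gamma bt}\|\bar R\|$, $e^{2\gamma bt}\|h\|$ and $\|\bar Z-Z'\|_F$. Integrating,
$$x_h\le\|h_0\|+Cx_R(1+x_Z)/\sqrt\mu,\qquad x_Z\le C\big(\sqrt\mu\,x_h+x_R(1+x_Z)\big)/b.$$
Suppose $x_R\le c_1b$ for a small constant $c_1$. Then these inequalities give
$$x_Z\le1+C\sqrt\mu\,x_h/b,\qquad x_h\le2\|h_0\|+Cx_R/\sqrt\mu. \tag{7}$$
Now $\langle E,\bar R\rangle=\langle a,\rho'\rangle+\langle a,h\rangle$. Maximizing over $E$ yields $x_R\le C\varepsilon+Cx_R/\sqrt\mu$, so $x_R\le C\varepsilon<c_1b$. At $T=0$ the bound $x_R\le C\varepsilon$ holds without the supposition. By continuity it holds for all $T$.

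It follows that $\|\dot h\|\le Cb\varepsilon e^{-2\gamma bt}$. Together with (6) and $\langle E,\dot{\bar R}\rangle=\langle a,\dot\rho'+\dot h\rangle$, this proves (a).

*The limit.* We have
$$\bar B_\infty=\mathcal A^*w/\mu+\alpha\int_0^\infty(\mathcal G_{\bar Z}-I)\bar R\,dt.$$
Since $\|\bar Z\|\le C\eta$, Lemma 6(a) gives $\|\mathcal G_{\bar Z}-I\|\le C\eta^2$. So the second term has Frobenius norm at most $C\eta^2\|\bar y\|/\sqrt\mu$. Projecting onto $\ker\mathcal A$ proves (b).

If $B^{\rm tail}=0$, applying $\mathcal A$ instead gives $\|w-\xi\|\le C\sigma(\eta^2+\mu^{-1/2})$. In this case $h_0=0$, so by (7) the vector $w'=b\int\rho'\,dt$ satisfies $\|w-w'\|\le C\varepsilon/\sqrt\mu$. By independence and a union bound, $|\langle a,w'-\xi\rangle|\le C\sqrt{d/N}\,\|w'-\xi\|$ for all $E$, except with probability $e^{-d}$. Since $\langle E,\mathcal A^*(w-\xi)\rangle=\langle a,w-\xi\rangle$, this proves (c). ∎

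Because $B^\circ+\mathcal A^+\bar y-B^{\rm id}=-(I-\mathcal A^+\mathcal A)B^{\rm tail}$, part (b) implies
$$\|B^\circ+\bar B_\infty-B^{\rm id}\|_F\le C\big(\varepsilon\sqrt r+\eta^2\sigma/\sqrt\mu\big). \tag{8}$$

### A.4 Proofs of the main results

#### A.4.1 Proof of Theorem 1

*The penalty.* The ratio $\psi(v)/v^2$ is nonincreasing, with limits $\frac12$ and $0$. So $v_\mu$ exists, $v_\mu\ge1$ for large $\mu$, and $\psi'(v)\le2\psi(v)/v\le v$ almost everywhere. Property 3 gives
$$\eta=\frac{\varepsilon}{\lambda}\,\frac{\psi(v_\mu)}{v_\mu}\le \frac{C\varepsilon}{\lambda}.$$
Put $\pi(s)=\mu\alpha^2\psi(s/\alpha)$ and $\Pi(B)=\sum_j\pi(s_j(B))$. Then $\pi(\lambda)=\lambda^2$, and $\widehat B$ minimizes $\Pi$ among interpolants.

Fix $\tau\in(0,\frac14]$; for this proof $\tau=\frac14$ suffices. For small $v_0\le1$, define $\psi_0$ by $\psi_0(0)=0$ and
$$\psi_0'(v)=v+\chi\big(v/(2v_0)\big)\big(\psi'(v)-v\big).$$
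Then $\psi_0\ge\psi$, with equality on $[-v_0,v_0]$. If $v_0$ is small enough, also $|\psi_0''-1|\le\tau$. Define $\Pi_0$ from $\psi_0$ as $\Pi$ was defined from $\psi$. By Lemma 6(a), its Hessian has spectrum in $[(1-\tau)\mu,(1+\tau)\mu]$.

For any $h\ge\lambda$, property 3 and $\pi'(s)\le2\pi(s)/s$ give $\pi(h)\le C\lambda h$ and
$$\pi(s)\ge c\,\frac{\pi(h)}h\,s\quad(\alpha v_0\le s\le h),\qquad \pi(s+t)-\pi(s)\le C\,\frac{\pi(h)}h\,(h+t)\quad(s,t\ge0). \tag{9}$$

*The basic inequality.* Apply Lemma 7 with $\kappa=0$ and $g_0=(\psi_0')^{-1}$, and write $\bar B=\bar B_\infty$. Then
$$\nabla\Pi_0(\bar B)=b\bar Z_\infty=\mathcal A^*w,\qquad \|\bar B\|\le C\alpha\eta\le\alpha v_0\le\lambda.$$
The matrix $B^\circ+\bar B$ interpolates $y$. By Weyl's inequality, its top $r$ singular values exceed those of $B^\circ$ by at most $\lambda$, and $s_{j+r}(B^\circ+\bar B)\le s_j(\bar B)$. So (9) gives
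$$\Pi(\widehat B)\le\Pi(B^\circ)+\Pi_0(\bar B)+Cr\lambda^2. \tag{10}$$

Split $\widehat B=D+H$, where $D$ keeps the singular values above $\alpha v_0$. Split $D=D_1+D_2$, where $D_1$ keeps the top $r$. Put
$$\Delta=B^\circ-D,\qquad \Gamma=\Pi(D_2),\qquad S=\sqrt\mu\,\|H-\bar B\|_F.$$
Interpolation gives $\mathcal A(H-\bar B)=\mathcal A\Delta$, so $\|\mathcal A\Delta\|\le\frac54S$. Since $\Pi(H)=\Pi_0(H)$, strong convexity gives
$$\Pi(\widehat B)\ge\Pi(D_1)+\Gamma+\Pi_0(\bar B)+\langle w,\mathcal A\Delta\rangle+\tfrac{1-\tau}2S^2. \tag{11}$$
For $h\ge\lambda$, cut $D_2=D'+D''$ into its singular values above $h$ and the rest. By (9),
$$\operatorname{rank}D'\le\frac{\Gamma}{\pi(h)},\qquad \|D''\|_*\le\frac{Ch\Gamma}{\pi(h)},\qquad \|D''\|_F^2\le\frac{Ch^2\Gamma}{\pi(h)}. \tag{12}$$

*The noise term.* We claim that
$$|\langle w,\mathcal A\Delta\rangle|\le C(\varepsilon/\lambda)\,(r\lambda^2+S^2+\Gamma). \tag{13}$$
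Fix a small constant $c_2$. If $\Gamma\ge c_2\lambda^2N/d$, then $\|w\|\le C\varepsilon\sqrt{N/d}\le C(\varepsilon/\lambda)\sqrt\Gamma$, and (13) follows from Cauchy–Schwarz.

Otherwise, use (12) with $h=\lambda$. Lemma 5(c) with $k\asymp N/d$ gives $\|\mathcal AD''\|\le C\sqrt\Gamma$. The matrix $\Delta+D''$ has rank at most $2r+\Gamma/\lambda^2$, so Lemma 5(b) gives $\|\Delta+D''\|_F\le C(S+\sqrt\Gamma)$. Hence
$$\|\Delta\|_*\le C\sqrt{2r+\Gamma/\lambda^2}\,(S+\sqrt\Gamma)+C\Gamma/\lambda\le C(r\lambda^2+S^2+\Gamma)/\lambda.$$
Now (13) follows from $\|\mathcal A^*w\|\le C\varepsilon$.

*Conclusion.* Let $h=\max\{\lambda,\|\Delta\|_F/\sqrt r\}$. By (9) and Mirsky's inequality, $\Pi(B^\circ)-\Pi(D_1)\le Cr\pi(h)$. Combining (10), (11) and (13), with $\varepsilon/\lambda$ small, gives
$$S^2+\Gamma\le Cr\pi(h).$$
Then (12) at this $h$ gives $\|\Delta\|_*\le Crh$. If $h>\lambda$, Lemma 5(c) with $k\asymp N/d$ yields
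$$\|\mathcal A\Delta\|\ge\tfrac12h\sqrt r-Crh\sqrt{d/N}\ge\tfrac14h\sqrt r.$$
Thus $rh^2\le CS^2\le Cr\lambda h$, so $h\le C\lambda$. In either case,
$$\|\Delta\|_F^2+S^2+\Gamma\le Cr\lambda^2. \tag{14}$$
Since $\widehat B-B^\circ-\bar B=-\Delta+(H-\bar B)$, the theorem follows from (8). ∎

#### A.4.2 Proof of Theorem 2

Keep the notation above, with $\tau$ fixed but arbitrary. Eventually $B^\circ=B^*$, and $\eta\to0$. Because $\lambda/\varepsilon\to\infty$, the preceding proof applies for every $\tau$. Put $G=\mathcal A^*w$ and $Y=\mathcal P\mathcal A^*\xi$. Then $\|Y\|_F\le C_0\varepsilon\sqrt r$ with $C_0$ absolute. Lemma 7(c) gives $\|G-\mathcal A^*\xi\|=o(\varepsilon)$, and so $\|G-Y\|\le C\varepsilon$.

*Nearby matrices of rank $r$.* Suppose $\|F\|_F=o(s_*)$. Work in singular bases of $B^*$, and let $\Sigma$ hold its nonzero singular values. Then $B^*+F$ has rank $r$ exactly when
$$F_{22}=F_{21}(\Sigma+F_{11})^{-1}F_{12}. \tag{15}$$
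In that case $F-\mathcal PF$ has rank at most $r$ and Frobenius norm $o(\|F\|_F)$. Therefore
$$\langle G-Y,F\rangle=o(\varepsilon\sqrt r\,\|F\|_F). \tag{16}$$
Also, the hypothesis on $\lambda$ gives
$$\pi'(s)\le C\pi(s_*)/s_*=o(\varepsilon)\qquad(s\ge s_*/2). \tag{17}$$

*Upper bound on the objective.* Use (15) to choose $F'$ with $\mathcal PF'=Y$ and $\operatorname{rank}(B^*+F')=r$. Put $H'=\bar B-\mathcal A^+\mathcal AF'$. Then $B^*+F'+H'$ interpolates $y$. Its top $r$ singular values are within Euclidean distance $C\varepsilon\sqrt r$ of those of $B^*$. By Weyl's inequality, the others contribute at most $\Pi(H')\le\Pi_0(H')$ to the objective.

Lemma 5 gives $\mu\|\mathcal A^+\mathcal AF'\|_F^2=(1+o(1))\|Y\|_F^2$. Expanding $\Pi_0$ at $\bar B$ and using (16) and (17),
$$\Pi(\widehat B)-\Pi(B^*)-\Pi_0(\bar B)\le-\tfrac{1-\tau}2\|Y\|_F^2+o(r\varepsilon^2). \tag{18}$$

*Lower bound on the objective.* Let $U^2=\Gamma+\|\Delta\|_F^2$, which is at most $Cr\lambda^2$ by (14). By Eckart–Young, $\|D_2\|_F\le\|\Delta\|_F$. So $F=D_1-B^*$ satisfies $\|F\|_F\le2U=o(s_*)$. By (12) with $h=\lambda$,
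$$\|D_2\|_*\le\|D'\|_F^2/\lambda+\|D''\|_*\le CU^2/\lambda\le C\sqrt r\,U.$$
Since $\Delta=-F-D_2$, (16) and (17) give
$$|\langle G-Y,\Delta\rangle|+|\Pi(D_1)-\Pi(B^*)|=o(U^2+r\varepsilon^2).$$
Also $\|\Delta\|_*\le C\sqrt r\,U$. Lemma 5(a), and 5(c) with $r\ll k\ll N/d$, therefore give $S^2\ge\|\Delta\|_F^2-o(U^2)$.

Comparing (11) with (18), we obtain
$$\Gamma+\tfrac{1-\tau}2\big(S^2+\|Y\|_F^2\big)+\langle Y,\Delta\rangle\le o(U^2+r\varepsilon^2).$$
This first gives $U^2+S^2\le C_1r\varepsilon^2$ eventually, with $C_1$ absolute. It then gives
$$\|\Delta+Y\|_F^2\le\big((C_1+C_0^2)\tau+o(1)\big)\,r\varepsilon^2.$$
Finally,
$$\widehat B-B^{\rm id}-Y=-(\Delta+Y)+(H-\bar B)+(\bar B-\mathcal A^+\xi).$$
The last two terms are $o(\varepsilon\sqrt r)$ and $o(\sigma/\sqrt\mu)$. The left side does not depend on $\tau$, so the expansion follows.

The risk formula follows from (1). Indeed, $\|\mathcal A^+\xi\|_F^2=(1+o(1))\sigma^2/\mu$, and $\|Y\|_F^2$ is $\|\xi\|^2/N$ times a $\chi^2$ variable with $m$ degrees of freedom. ∎

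#### A.4.3 Proof of Theorem 3

*Coordinates.* The flow (3) is global, since it is the gradient flow of a smooth nonnegative function. It conserves $M^\top M-WW^\top=I$, so $M$ is invertible. For $Z=M^{-\top}W$, direct computation gives
$$\dot Z=R-ZR^\top Z,\qquad MM^\top=(I-ZZ^\top)^{-1},\qquad B=\alpha g(Z),\quad g(z)=\frac z{1-z^2}.$$
In particular $\|Z\|<1$. Write $\mathcal S_f^Z=\mathcal S^Z_{f,\rm id}$, so that $\frac d{dt}f(Z)=\mathcal S^Z_fR$.

Let $\Theta=\operatorname{artanh}Z$, with singular values $\theta_j$, and let $\mathcal T=\mathcal S^Z_{\rm artanh}$. Thus $\dot\Theta=\mathcal TR$. By the subtraction formula for $\tanh$, the multipliers of $\mathcal T$ are $x\coth x$, where $x$ ranges over differences of eigenvalues of $\Theta^\sharp$. Hence
$$I\preceq\mathcal T\preceq(1+2\|\Theta\|)\,I. \tag{19}$$

Let $O_k$ be the sum of the top $k$ unit singular dyads of $Z$. Then $O_k^\sharp$ is diagonal in an eigenbasis of $Z^\sharp$, so $\mathcal TO_k=O_k$. The sum $\sum_{j\le k}\theta_j$ is locally Lipschitz in time and has $O_k$ as a subgradient in $\Theta$. So for almost every $t$,
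$$\frac d{dt}\sum_{j\le k}\theta_j=\langle O_k,R\rangle. \tag{20}$$

Call a singular value of $Z$ **active** if it exceeds $\frac12$. Let $\mathcal Q$ be the projection on $\mathbb M$ that removes the active left and right singular directions. It keeps exactly the entries with $|z_j|,|z_l|\le\frac12$ in Lemma 6(a), so it commutes with every $\mathcal S^Z_f$. The rank of $(I-\mathcal Q)Y$ is at most twice the number of active values.

Define odd functions by $g_0'=\chi g'+1-\chi$ and $\kappa'=\chi$. Put $g_1=g-g_0$, which is nondecreasing and vanishes on $[-\frac12,\frac12]$. Apply Lemma 7 with this $g_0$ and $\kappa$. Since $\|\bar Z\|\le C\eta\le\frac12$, we have $\kappa(\bar Z)=\bar Z$. Set
$$D=\alpha g_1(Z),\qquad H=\alpha\big(g_0(Z)-g_0(\bar Z)\big),\qquad \Delta=B^\circ-D,$$
$$u=\mathcal A(\Delta-H),\qquad V=\mathcal A^*u,\qquad J(t)=\int_0^t\|u\|.$$
Then $B=B^\circ+\bar B-\Delta+H$ and $R=V+\bar R$.

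We will show that $J$ never reaches $J_*=C_*\Lambda^3\sqrt r$, where $C_*$ is a large constant. Let $T_*$ be the first time it does. The constants in the estimates below do not depend on $C_*$. The constant in the theorem's hypotheses is chosen last.

**Step 1: estimates up to time $T_*$.** Subtracting the equations for $Z$ and $\bar Z$ gives
$$\|\dot Z-\dot{\bar Z}\|_F\le2\|V\|_F+2\|\bar R\|\,\|Z-\bar Z\|_F.$$
Grönwall's inequality and Lemmas 6 and 7 yield
$$\|Z-\bar Z\|_F\le C\sqrt\mu\,J,\qquad \|H\|_F+\|\mathcal AH\|\le CbJ. \tag{21}$$
Let $K=\lceil64J_*^2\rceil$, so that $2K\le cN/d$. By (20) and Lemma 5(b),
$$K\theta_K\le2\sqrt K\,J+CK\eta\le K/2.$$
Thus fewer than $K$ values are active, and $\operatorname{rank}\Delta\le2K$. Lemma 5(b) now gives
$$\|\Delta\|_F\le2\|u\|+CbJ,\qquad \|u\|\le2\|\Delta\|_F+CbJ. \tag{22}$$

The vector $u$ is the difference of the residuals of (3) and (5), whose norms are nonincreasing. So $\|u\|\le\|y\|+\|\bar y\|$, and
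$$\|\Delta\|_F+\|B^\circ\|_F\le C\big(\|B^*\|_F+b\sqrt N\big)\le C\alpha e^\Lambda. \tag{23}$$
Since $g_1(\tanh\theta)=\frac12\sinh2\theta+O(1)$, it follows that $\|\Theta\|\le C\Lambda$.

**Step 2: the signal is learned.** Let $k=\lceil C_1\Lambda^2r\rceil$ and $t_0=c_0/(\Lambda b)$, with $c_0$ small and $C_1$ large. Let $T$ be the smallest of $t_0$, $T_*$, and the first time that $\theta_k=\frac12$. On $[0,T]$ fewer than $k$ values are active, so $\operatorname{rank}\Delta\le2k$. Write $R=\Delta+\Xi$, where
$$\Xi=(\mathcal A^*\mathcal A-I)\Delta-\mathcal A^*\mathcal AH+\bar R.$$
By Lemma 5(b), Lemma 7(a) and (21),
$$\|\Xi\|_{(2k)}\le\delta_{2k}\|\Delta\|_F+q,\qquad q:=C\big(bJ(T)+\varepsilon\sqrt k\big). \tag{24}$$
The sample size hypothesis makes $\Lambda\delta_{2k}$ as small as we wish.

*The first Lyapunov function.* Let $\phi(\theta)=\alpha\int_0^\theta g_1(\tanh s)\,ds$ and $\Phi(\Theta)=\sum_j\phi(\theta_j)$. Then $\Phi$ is convex and $\nabla\Phi(\Theta)=D$. By (23), we can choose $\Theta^\circ$ with $\nabla\Phi(\Theta^\circ)=B^\circ$ and $\|\Theta^\circ\|\le C\Lambda$. Define
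$$\mathcal V=\Phi(\Theta)-\Phi(\Theta^\circ)-\langle B^\circ,\Theta-\Theta^\circ\rangle\ge0.$$
Its derivative is $\dot{\mathcal V}=-\langle\mathcal T\Delta,\Delta+\Xi\rangle$.

By (19), the matrix $(I-\mathcal Q)\mathcal T\Delta$ has Frobenius norm at most $C\Lambda\|\Delta\|_F$, and its rank is at most $2k$. Next, $\mathcal Q\mathcal T\Delta=\mathcal S_f^Z\mathcal Q\Delta$ for a fixed regular $f$ that equals $\operatorname{artanh}$ on $[-\frac12,\frac12]$. By Lemma 6(b), this has nuclear norm at most $C\|\Delta\|_*$. Therefore $\|\mathcal T\Delta\|_*\le C\Lambda\sqrt k\,\|\Delta\|_F$. From (4), (19) and (24),
$$\dot{\mathcal V}\le-\|\Delta\|_F^2+C\Lambda\|\Delta\|_F\big(\delta_{2k}\|\Delta\|_F+q\big)\le-\tfrac12\|\Delta\|_F^2+C\Lambda^2q^2. \tag{25}$$

To bound $\mathcal V$, let $\Theta_r$ and $D_r$ be the top $r$ parts of $\Theta$ and $D$. Convexity gives $\Phi(\Theta_r)-\Phi(\Theta^\circ)\le\langle D_r,\Theta-\Theta^\circ\rangle$. Hence
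$$\mathcal V\le\langle D_r-B^\circ,\Theta-\Theta^\circ\rangle+\sum_{j>r}\phi(\theta_j).$$
On $[0,\infty)$ we have $\phi\le C\phi'$, by convexity on bounded intervals and because $\phi/\phi'\to\frac12$. Also $\|D-D_r\|_F\le\|\Delta\|_F$. It follows that
$$\mathcal V\le C\big(\Lambda\sqrt r+\sqrt k\big)\|\Delta\|_F\le C\sqrt k\,\|\Delta\|_F.$$
So (25) implies $\dot{\mathcal V}\le-c\mathcal V^2/k+C\Lambda^2q^2$. The function $k/(ct)+C\Lambda^2q^2t$ is a supersolution that is infinite at $t=0$, so it dominates $\mathcal V$. Integrating (25) and using Cauchy–Schwarz,
$$\int_t^{2t}\|\Delta\|_F\le C\big(\sqrt k+\Lambda qt\big)\qquad(0<2t\le T). \tag{26}$$

*Closing the estimates.* Sum (26) over $t=2^{-i}T$ for $1\le i\le\lceil2\Lambda\rceil$. The remaining initial interval has length at most $e^{-\Lambda}/b$, so it contributes at most $C$ by (23). Thus
$$\int_0^T\|\Delta\|_F\le C\Lambda\sqrt k+C\Lambda qt_0\le C\Lambda\sqrt k+Cc_0J(T).$$
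By (22), $J(T)\le2\int_0^T\|\Delta\|_F+Cc_0J(T)$. For small $c_0$ we conclude that
$$J(T)+\int_0^T\|\Delta\|_F\le C\Lambda\sqrt k,\qquad q\le Cb\Lambda\sqrt k, \tag{27}$$
with $C$ independent of $c_0$ and $C_1$.

By Mirsky's inequality,
$$\langle O_k,\Delta\rangle\le\sum_{j\le r}\big(s_j(B^\circ)-s_j(D)\big)\le\sqrt r\,\|\Delta\|_F.$$
So (20), (24) and (27) give
$$k\theta_k(T)\le\big(\sqrt r+\delta_{2k}\sqrt k\big)\,C\Lambda\sqrt k+\sqrt k\,qt_0\le Ck\big(C_1^{-1/2}+\Lambda\delta_{2k}+c_0\big).$$
Fix $c_0$ and $C_1$ so that the right side is below $k/2$. For large $C_*$, (27) also gives $J(T)<J_*$. Hence $T=t_0<T_*$.

By (22), (26) and (27), there is a time $t_1\in[t_0/2,t_0]$ with
$$J(t_1)+\|u_{t_1}\|/b\le C\Lambda^3\sqrt r. \tag{28}$$

**Step 3: the noise is interpolated.** On $[t_1,T_*)$ we use
$$\mathcal E=\tfrac12\|u\|^2+\langle\bar R,\Delta\rangle,\qquad \dot{\mathcal E}=-\langle R,\dot D\rangle-\langle V,\dot H\rangle+\langle\dot{\bar R},\Delta\rangle.$$
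The first term of $\dot{\mathcal E}$ is nonpositive, because $\dot D=\alpha\mathcal S^Z_{g_1}R$ and $g_1$ is nondecreasing. For the second term, write
$$\dot H=\alpha\mathcal S^Z_{g_0}V+\alpha\big(\mathcal S^Z_{g_0}-\mathcal S_{g_0}^{\bar Z}\big)\bar R.$$
Lemma 6(a) gives $\mathcal S^Z_{g_0}\succeq\frac34\mathcal Q$. Lemma 5 gives $\|V\|_F\ge\frac34\sqrt\mu\|u\|$ and $\|(I-\mathcal Q)V\|_F\le2\|u\|$. So
$$\alpha\langle V,\mathcal S^Z_{g_0}V\rangle\ge\tfrac34\alpha\big(\tfrac9{16}\mu-4\big)\|u\|^2\ge\tfrac b4\|u\|^2.$$
By Lemma 6(b) and (21), the other part of $\dot H$ contributes at most $CbJ_*\|u\|\,\|\bar R\|$ to $\dot{\mathcal E}$. By (22), $\|\Delta\|_*\le CJ_*(\|u\|+bJ_*)$. With $\nu=\|\bar R\|+\|\dot{\bar R}\|/b$, we obtain
$$\dot{\mathcal E}\le-\tfrac b4\|u\|^2+C\nu\big(\|u\|^2+b^2J_*^2\big),\qquad |\langle\bar R,\Delta\rangle|\le\frac{C\|\bar R\|}b\big(\|u\|^2+b^2J_*^2\big).$$
Consequently,
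$$\frac d{dt}\big[e^{\gamma b(t-t_1)}\mathcal E\big]\le Ce^{\gamma bt}\,\nu\,\big(\|u\|^2+b^2J_*^2\big).$$

Fix a finite $T'\in[t_1,T_*]$, and let $U^2$ be the supremum of $e^{\gamma b(t-t_1)}\|u_t\|^2$ over $[t_1,T']$. Integrating and using Lemma 7(a),
$$U^2\le\|u_{t_1}\|^2+C\eta\big(U^2+b^2J_*^2\big).$$
For small $\eta$ and large $C_*$, this and (28) give
$$J(T')\le J(t_1)+CU/b\le C\Lambda^3\sqrt r+C\sqrt\eta\,J_*\le J_*/2.$$
Therefore $T_*=\infty$, and $u_t\to0$ exponentially.

**Step 4: the limit.** The norm $\|R_t\|_F$ is integrable, so $Z_t$ converges. Since $\|\Theta_t\|\le C\Lambda$, so does $B_t$. The residual $u+\bar\rho$ tends to zero, so $B_\infty$ interpolates. By (21) and (22),
$$\|B_\infty-B^\circ-\bar B_\infty\|_F\le\|\Delta_\infty\|_F+\|H_\infty\|_F\le CbJ_*.$$
Together with (8), this proves the error bound. The singular values of $M$ are $(1-z^2)^{-1/2}$, where $z$ is zero or a singular value of $Z$. So the claim about $M_t$ follows from Step 1. ∎

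#### A.4.4 Proof of Proposition 4

(a) Fix $B_0$ with the given block ranks. Draw $F$ as a centered Gaussian with covariance $\sigma^2I$ on its tangent space, and first take the target to be $tB_0+F$.

Tangent vectors have rank at most $2r$. So by Lemma 5, the posterior of $F$ given $(\mathcal A,y)$ is Gaussian with covariance $(1+o(1))\sigma^2I/N$. Projecting a tangent vector onto $\ker\mathcal A$ changes its norm by a factor $1-O(1/\mu)$. By Anderson's inequality, a Gaussian gives no ball more mass than the ball of equal radius about its mean. Hence the component of any estimator's error in $\ker\mathcal A$ has squared norm at least $(1-o(1))\sigma^2m/N$, with probability tending to one. For an interpolant, the other component has squared norm $\|\mathcal A^+\xi\|_F^2=(1+o(1))\sigma^2/\mu$.

Now restore the block ranks by adding the block (15), which changes the target by $O(1/t)$. For each problem size, take $t$ so large that the effect on the error, and on the law of the data in total variation, is negligible. Averaging over $F$ gives a deterministic target with the stated property.

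(b) An interpolant $B$ of rank at most $k$ satisfies
$$\|\xi\|^2=\langle\mathcal A^*\xi,B-B^*\rangle\le\|\mathcal A^*\xi\|\sqrt{k+r}\,\|B-B^*\|_F.$$
Apply Lemma 5(d).

(c) Let $s_j$ be the singular values of the solution $B$. By optimality, some $\mathcal A^*v$ has singular values $s_j^{p-1}$. Lemma 5 gives $\|\mathcal A^*v\|\le2\|v\|\le3\|\mathcal A^*v\|_F/\sqrt\mu$. Therefore
$$\sum_{j\ge2}s_j^{2(p-1)}\ge\frac{\mu}{18}\,s_1^{2(p-1)}.$$
The sum has at most $d$ terms, so Jensen's inequality and Eckart–Young give
$$\|B-B^*\|_F^2\ge\sum_{j\ge2}s_j^2\ge d\Big(\frac\mu{18d}\Big)^{1/(p-1)}s_1^2.$$
This proves the claim if $s_1\ge\|B^*\|_F/2$. Otherwise, $\|B-B^*\|_F\ge\|B^*\|_F/2$ directly. ∎
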